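\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{conjecture}{Conjecture}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the exact and approximate validity of Cufaro Petroni's mixture conjecture for Student t-processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cufaro Petroni conjectured that the $c$-fold convolution of a Student t-density with $2\nu$ degrees of freedom, rescaled by $c$, is a mixture of Student t-densities over the degrees of freedom. Berg and Vignat proved this for odd $2\nu$ and integer $c$, and left the general case open. We first prove the converse of their theorem: a positive linear combination of two or more independent Student t-vectors is such a mixture, at some scale, only if all the degrees of freedom are odd. We then show that the conjecture fails outside their case and the trivial cases $c=1$ and $2\nu=1$. Finally, for fixed $\nu>1/2$ and $c\to\infty$, we study the $L^1$ distance to the nearest mixture. It is smaller than every power of $1/c$ if $\nu=n-1/q$ with integers $n$ and $q\ge2$. For every other $\nu>1/2$ we find its exact order, which for even degrees of freedom is $c^{-3(2\nu-1)}(\log c)^{-8\nu}$.
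\end{abstract}

\section{Introduction}

In \cite{BV}, Berg and Vignat examined three conjectures of Cufaro Petroni \cite{cufaro} on the L\'evy process whose density at time $1$ is
\[
f_\nu(\x)=A_\nu\,(1+|\x|^2)^{-\nu-d/2},\qquad A_\nu=\frac{\Gamma(\nu+d/2)}{\pi^{d/2}\,\Gamma(\nu)},\qquad \x\in\mathbb R^d .
\]
This is the Student t-density with $2\nu>0$ degrees of freedom. It is infinitely divisible \cite{grosswald,steutel}, and the density of the process at time $c>0$ is the convolution power $f_\nu^{*c}$.

For odd degrees of freedom, Fisher and Healy \cite{FH} and Walker and Saw \cite{WS} expanded convolutions of Student t-densities as finite combinations of Student t-densities. The coefficients were shown to be nonnegative in \cite{BVlin}. For general degrees of freedom there are representations of other kinds: Ruben \cite{ruben} mixes over the scale, and \cite{BVsum} mixes a different family of densities. See also \cite{HT} for recent work on these convolutions. To our knowledge it has remained open whether a mixture over the degrees of freedom exists in general. We answer this question and measure the error made by the best such mixture.

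\section{The remaining conjecture and three questions}

The characteristic function of $f_\nu$ is $k_\nu(|\mathbf u|)$, where
\[
k_\nu(u)=\frac{2^{1-\nu}}{\Gamma(\nu)}u^\nu K_\nu(u)
\]
and $K_\nu$ is the Macdonald function. Let $G_\lambda$ denote a Gamma variable of shape $\lambda$ and scale $1$, and put $g_\tau(\x)=(\tau/\pi)^{d/2}e^{-\tau|\x|^2}$. Then
\begin{equation}\label{sub}
f_\lambda=\E\,g_{G_\lambda},\qquad k_\lambda(u)=\E\,e^{-u^2/(4G_\lambda)} .
\end{equation}
For a finite positive measure $\rho$ on $(0,\infty)$ we write $f_\rho=\int f_\lambda\,d\rho(\lambda)$. A \emph{t-mixture of scale $s>0$} is a density $s^{-d}f_\rho(\x/s)$ in which $\rho$ is a probability measure, with atoms allowed. Put
\[
F_c(\x)=c^df_\nu^{*c}(c\x).
\]
Conjecture 3 of \cite{BV} is the following statement.

\begin{conjecture}\label{conj}
For all $\nu>0$ and $c>0$ there is a probability measure $\rho$ on $[\nu,\infty)$ with $F_c=f_\rho$.
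\end{conjecture}

Passing to characteristic functions shows that this does not depend on $d$. Two results of \cite{BV} bear on it. Theorem 1 there says that a convex combination of independent Student t-vectors with odd degrees of freedom $2\nu_j$ has a density $f_\rho$, with $\rho$ carried by finitely many half-integers $\lambda\ge\min\nu_j$. Theorem 3 there says that, for odd $2\nu\ge3$ and non-integer $c$, no $\rho$ carried by the half-integers satisfies $F_c=f_\rho$. We consider three questions.
\begin{enumerate}
\item Does the first of these results extend to any other degrees of freedom, if every mixing measure and every scale are allowed?
\item For which pairs $(\nu,c)$ does Conjecture \ref{conj} hold?
\item When it fails, how close to $F_c$ can $f_\rho$ be at large times?
\end{enumerate}
They are treated in Sections 3, 4 and 5. The main result is Theorem \ref{thm3}. Auxiliary results are collected in Section 6.

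\section{First question: sums with arbitrary degrees of freedom}

We shall continue $k_\nu$ to the Riemann surface of the logarithm. Put $b=2\cos\pi\nu$ and $m=(4\nu^2-1)/8$. The relation $K_\nu(ue^{i\pi})+K_\nu(ue^{-i\pi})=bK_\nu(u)$ and Hankel's expansion \cite[\S\S10.34, 10.40]{DLMF} give
\begin{equation}\label{hankel}
\begin{aligned}
\sqrt{2v/\pi}\,K_\nu(ve^{i\pi/2})&=e^{-i\pi/4}\Bigl[e^{-iv}\Bigl(1-\frac{im}v\Bigr)+O(|v|^{-2})\Bigr],\\
\sqrt{2v/\pi}\,K_\nu(ve^{3i\pi/2})&=-e^{i\pi/4}\Bigl[e^{iv}\Bigl(1+\frac{im}v\Bigr)+ib\,e^{-iv}\Bigl(1-\frac{im}v\Bigr)+O(|v|^{-2})\Bigr]
\end{aligned}
\end{equation}
as $\re v\to+\infty$ with bounded imaginary part.

\begin{thm}\label{thm1}
Let $N\ge2$, let $a_1,\dots,a_N>0$, and let $\mathbf X_1,\dots,\mathbf X_N$ be independent with densities $f_{\nu_1},\dots,f_{\nu_N}$. The density of $\sum a_j\mathbf X_j$ is a t-mixture of some scale if and only if every $2\nu_j$ is an odd integer.
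\end{thm}

\begin{proof}
Sufficiency is \cite[Theorem 1]{BV}. For necessity we may take $d=1$ and $\sum a_j=1$. Suppose that
\[
\varphi(u):=\prod_jk_{\nu_j}(a_ju)=\int k_\lambda(su)\,d\rho(\lambda).
\]
Let $\Lambda$ have law $\rho$ and, given $\Lambda$, let $\tau$ have the law of $G_\Lambda/s^2$. By (\ref{sub}) and the uniqueness of Laplace transforms, $\tau$ is distributed as $(\sum a_j^2/G_{\nu_j})^{-1}$, with independent Gamma variables. By the Cauchy--Schwarz inequality this is at most $\sum G_{\nu_j}$. Hence $\E e^{y\tau}<\infty$ for $y<1$, and
\[
\tilde f(x)=\E\bigl[e^{2\pi i\Lambda}(\tau/\pi)^{1/2}e^{-\tau x^2}\bigr]
\]
is holomorphic where $\re x^2>-1$. In particular it is holomorphic at $i\omega$ for $-1<\omega<1$.

For real $x$ we have $\tilde f(x)=\int e^{2\pi i\lambda}s^{-1}f_\lambda(x/s)\,d\rho(\lambda)$. Lemma \ref{lem:cont} and Fubini's theorem therefore give
\begin{equation}\label{lap}
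\tilde f(x)=\frac i{2\pi}\int_0^\infty e^{-xv}w(v)\,dv,\qquad w(v)=\varphi(ve^{3i\pi/2})-\varphi(ve^{i\pi/2}),
\end{equation}
for $x>s$. The function $w$ is bounded near $0$. By (\ref{hankel}), with $\beta=\sum(\nu_j-\frac12)$,
\[
w(v)=v^\beta\Bigl[\sum_\omega\bigl(c_\omega+c'_\omega/v\bigr)e^{i\omega v}+O(v^{-2})\Bigr],\qquad v\to+\infty,
\]
where $\omega$ runs over the distinct numbers $\sum\pm a_j$. So (\ref{lap}) persists on the connected set where $\re x>0$ and $\re x^2>-1$. Differentiate it $l$ times, with $\gamma=\beta+l\ge2$. Up to a constant factor the result is
\[
\sum_\omega\Bigl(\frac{c_\omega\Gamma(\gamma+1)}{(x-i\omega)^{\gamma+1}}+\frac{c'_\omega\Gamma(\gamma)}{(x-i\omega)^{\gamma}}\Bigr)+O\bigl((\re x)^{1-\gamma}\bigr),\qquad \re x\to0 .
\]
If $|\omega|<1$, this must stay bounded as $x\to i\omega$ horizontally. Thus $c_\omega=c'_\omega=0$ whenever $|\omega|<1$.

The term $\varphi(ve^{i\pi/2})$ contributes only to $\omega=-1$. Put $b_j=2\cos\pi\nu_j$. The vanishing of the $c_\omega$ means that the expansion of
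\[
\prod_j(1+ib_jz^{a_j})
\]
contains no power of $z$ with exponent strictly between $0$ and $1$. Assume that some $b_j\neq0$, and let $a<1$ be the least $a_j$ for which $b_j\ne0$. The coefficient of $z^a$ gives $\sum_{a_j=a}b_j=0$, so at least two of the $a_j$ equal $a$. The coefficient of $z^{2a}$ then has real part $\frac12\sum_{a_j=a}b_j^2>0$. Therefore $2a=1$, $N=2$ and $b_2=-b_1\ne0$.

In this last case (\ref{hankel}) shows that $c'_0$ is a nonzero multiple of $b_1(\nu_1^2-\nu_2^2)$. Hence $\nu_1=\nu_2$ and $b_1=b_2$, a contradiction. So every $b_j$ is zero.
\end{proof}

\section{Second question: arbitrary sampling times}

\begin{thm}\label{thm2}
Let $\nu>0$ and $c>0$. The assertion of Conjecture \ref{conj} holds if $c=1$, if $2\nu=1$, or if $c$ is an integer and $2\nu$ is an odd integer. In every other case $f_\nu^{*c}$ is not a t-mixture of any scale.
\end{thm}

\begin{proof}
In the first two cases $F_c=f_\nu$, and the third is covered by \cite[Theorem 1]{BV}. Conversely, let $\nu\ne\frac12$ and suppose that $f_\nu^{*c}$ is a t-mixture. By Lemma \ref{lem:cont}, $\varphi=k_\nu^c$ continues holomorphically to the whole Riemann surface of the logarithm, and $\varphi'/\varphi=c\,k_\nu'/k_\nu$ there.

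The function $k_\nu$ has a zero on this surface. If $2\nu$ is odd, this is because $e^uk_\nu(u)$ is a nonconstant polynomial with value $1$ at $0$. Otherwise $b\ne0$ in (\ref{hankel}), the periodic function $e^{iv}+ibe^{-iv}$ has zeros, and Hurwitz's theorem applies. The zero is simple, since $K_\nu$ solves a second order linear equation which is regular away from $0$. Comparing residues, $c$ is the order of a zero of $\varphi$, hence an integer. If $c\ge2$, Theorem \ref{thm1} shows that $2\nu$ is odd.
\end{proof}

The use of a zero of $k_\nu$ to exclude non-integer times comes from the proof of \cite[Theorem 3]{BV}. Working on the whole Riemann surface makes it available for every mixing measure and every $\nu\neq\frac12$.

\section{Third question: the distance to the nearest mixture}

Let $\|\cdot\|$ be the norm of $L^1(\mathbb R^d)$, and put
\[
D_\nu(c)=\inf\bigl\{\|F_c-f_\rho\| : \rho\mbox{ a probability measure on }[\nu,\infty)\bigr\}.
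\]
This number is positive outside the three cases of Theorem \ref{thm2}. Indeed, if it is zero, a weak limit point $\rho$ on $[\nu,\infty]$ of a minimizing sequence satisfies $k_\nu(u/c)^c=\rho\{\infty\}+\int_{[\nu,\infty)}k_\lambda(u)\,d\rho$, and $u\to\infty$ gives $\rho\{\infty\}=0$.

For $\nu<\frac12$ we have $D_\nu(c)\to2$ as $c\to\infty$: the admissible $f_\rho$ form a tight family, whereas $k_\nu(u/c)^c\to0$ for all $u>0$. For $\nu>\frac12$ the behavior depends on the fractional part of $\nu$. We write $X\asymp Y$ when $X/Y$ lies between two positive constants for all large $c$.

\begin{thm}\label{thm3}
Fix $d\ge1$ and $\nu>\frac12$, and put $\theta=\lceil\nu\rceil-\nu$. As $c\to\infty$ through real values, the following hold.
\begin{enumerate}
\item[(i)] If $\theta=0$, then
\[
D_\nu(c)\asymp c^{-3(2\nu-1)}(\log c)^{-8\nu}.
\]
\item[(ii)] If $\theta>0$ and $1/\theta$ is not an integer, then, with $L=\lceil1/\theta\rceil$,
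\[
D_\nu(c)\asymp c^{-L(2\nu-1)}(\log c)^{-4\nu L(L-1)}.
\]
\item[(iii)] If $\theta=1/q$ for an integer $q\ge2$, then $D_\nu(c)=O(c^{-K})$ for every $K$.
\end{enumerate}
The lower bounds in (i) and (ii) remain valid when $\rho$ ranges over all finite positive measures on $(0,\infty)$.
\end{thm}

The proof starts from a signed approximate mixture, constructed in Lemmas \ref{lem:exp}--\ref{lem:dec}, and determines how much of its defect can be absorbed by its positive part. For this we use Blaschke products as in the classical proofs of M\"untz's theorem \cite{BE}, squared in order to take account of positivity.

\begin{proof}
Put $\eps=c^{1-2\nu}$. In identities between functions of $\x$, the symbol $O$ refers to $\|\cdot\|$. Constants do not depend on $c$, which is large. For the upper bounds it suffices to find a positive measure $\rho$ on $[\nu,\infty)$, since normalizing it at most doubles the error. Part (iii) is then contained in Lemma \ref{lem:dec}.

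Derivatives $f^{(l)}_\lambda$ are taken with respect to $\lambda$. For complex $z$ we have $\|f_z\|=|A_z|/A_{\re z}$, which by Stirling's formula is uniformly bounded for $|z-\lambda|\le\lambda/2$ and $\lambda\ge\frac12$. Cauchy's estimate gives
\begin{equation}\label{der}
\|f_\lambda^{(l)}\|\le C_l\,\lambda^{-l},\qquad\lambda\ge\tfrac12 .
\end{equation}
With $t=\log(1+|\x|^2)$ we have $f_\lambda=A_\lambda e^{-dt/2}e^{-\lambda t}$, and polar coordinates give
\begin{equation}\label{polar}
\int_{\mathbb R^d}e^{-dt/2}U(t)\,d\x=\int_0^\infty U(t)\mu(t)\,dt,\qquad \mu(t)=\frac{\pi^{d/2}}{\Gamma(d/2)}(1-e^{-t})^{d/2-1}.
\end{equation}

To treat (i) and (ii) together, set
\[
\begin{array}{lllll}
L=3,&p=1,&\alpha=2\nu,&r=2&\mbox{in case (i)},\\
L=\lceil1/\theta\rceil,&p=L-1,&\alpha=L\nu,&r=0&\mbox{in case (ii)}.
\end{array}
\]
We must show that $D_\nu(c)\asymp\eps^L(\log c)^{-4p\alpha}$. Lemma \ref{lem:dec} provides $R=c^\eta$, with $\eta>0$, and a decomposition
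\begin{equation}\label{dec}
F_c=f_{\rho_\infty}+\sum_{j=1}^p\sum_{0\le k\le R^2}b_{jk}f_{\lambda_{jk}}+\sum_{0\le k\le R^2/2}e_kf^{(r)}_{\alpha_k}+O(\eps^{L+1/2})
\end{equation}
with the following properties, uniformly in $k$.
\begin{itemize}
\item[(P1)] $\rho_\infty$ is a positive measure on $[R^{1/2}/2,\infty)$ of mass at most $1$.
\item[(P2)] $\nu\le\lambda_{jk}=j\nu+k+O(\eps^{1/2})$ and $\alpha_k=\alpha+k+O(\eps^{1/2})$. The mutual distances of the $\lambda_{jk}$ are bounded below. If $r=0$, so are their distances to the $\alpha_k$. If $r=2$, then $\alpha_k=\lambda_{1,k+\nu}$.
\item[(P3)] $b_{jk}\asymp\eps^j(k+1)^{j\nu-1}w_k$, where $1-k/R\le w_k\le1$ and $w_k/2\le w_{k+1}\le w_k$.
\item[(P4)] $-e_0\asymp\eps^L$, and $|e_k|\le C\eps^L(k+1)^{B}w_k$ for a constant $B$ with $\eps R^{2B+2}\to0$.
\end{itemize}
For an integer $M\asymp\log c$ and $k_0\in\{0,1\}$ define
\begin{equation}\label{W}
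Z=\{\lambda_{jk}:1\le j\le p,\ k_0\le k\le M\},\qquad W(z)=\prod_{\lambda\in Z}\Bigl(\frac{\lambda-z}{\lambda+z}\Bigr)^2 .
\end{equation}
Then $W\ge0$ on $(0,\infty)$, and $|W(z)|\le1$ for $\re z\ge0$, with equality on the imaginary axis.

\medskip
\emph{Lower bound.} Take $k_0=0$. The rational function $W(z)/(1+z)^2$ is the Laplace transform of a real function $u$, and inversion along the imaginary axis gives $|u|\le\frac12$. Let $\Psi(\x)=u(t-1)/\mu(t)$ if $t>1$, and $\Psi(\x)=0$ otherwise. Then $|\Psi|\le C$, and by (\ref{polar})
\[
\int\Psi f_\lambda\,d\x=\Omega(\lambda):=\frac{A_\lambda e^{-\lambda}}{(1+\lambda)^2}W(\lambda)\ge0,\qquad\lambda>0 .
\]
Thus $\int\Psi f_\rho\ge0$ for every finite positive $\rho$.

Now integrate (\ref{dec}) against $\Psi$. By Cauchy's estimate, $\Omega(\lambda)$ and $\Omega''(\lambda)$ are $O(e^{-\lambda/2})$ for $\lambda\ge2$, uniformly in $M$. The absolute values of the coefficients in (\ref{dec}) add up to at most a fixed power of $c$. So if $M=\lceil C'\log c\rceil$ with $C'$ large, the terms located beyond $M$, including $f_{\rho_\infty}$, contribute $O(\eps^{L+1})$. The remaining $\lambda_{jk}$ are zeros of $\Omega$. When $r=2$, each $\alpha_k\le M$ is a double zero of $W$. In both cases, therefore,
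\[
\int\Psi F_c=\sum_{\alpha_k\le M}e_k\frac{A_{\alpha_k}e^{-\alpha_k}}{(1+\alpha_k)^2}W^{(r)}(\alpha_k)+O(\eps^{L+1/2}).
\]
By (P4) and Lemma \ref{lem:bla}(a), the term $k=0$ dominates and $-\int\Psi F_c\asymp\eps^LM^{-4p\alpha}$. Since $C\|F_c-f_\rho\|\ge\int\Psi(f_\rho-F_c)\ge-\int\Psi F_c$, the lower bound follows.

\medskip
\emph{Upper bound.} Take $k_0=1$ and $M=\lfloor\delta\log c\rfloor$, with $\delta>0$ small. We remove the last sum in (\ref{dec}) in two steps.

Suppose first that $\alpha_k>M$. Fix an integer $l>B+4p\alpha+3$. Replace $f^{(r)}_{\alpha_k}$ by the $r$-th derivative at $\alpha_k$ of the polynomial interpolating $\lambda\mapsto f_\lambda$ at $\lambda_{1,k},\dots,\lambda_{1,k+l-1}$. By (P2), this is a combination of these $l$ densities with bounded coefficients. The rule is exact for polynomials of degree less than $l$, so Taylor's formula and (\ref{der}) bound its error by $Ck^{-l}$. The total error is at most
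\[
C\eps^L\sum_{k>M/2}k^{B-l}=O(\eps^LM^{-4p\alpha}).
\]
Each $b_{1k}$ changes by $O(\eps^L(k+1)^Bw_k)$, which is $o(b_{1k})$ by (P3) and (P4).

For $\alpha_k\le M$, the two parts of Lemma \ref{lem:bla} and (P4) give
\[
\sum_{\alpha_k\le M}e_kf^{(r)}_{\alpha_k}=\sum_{\lambda\in Z}(u_\lambda f_\lambda+v_\lambda f'_\lambda)+O(\eps^LM^{-4p\alpha}),
\]
with real coefficients of modulus at most $\eps^Le^{CM}$. This is at most $\eps^{L-1/4}$ if $\delta$ is small. Replace $f'_\lambda$ by $(f_{\lambda+h}-f_\lambda)/h$, where $h=\pm\eps^{1/2}$ has the sign of $v_\lambda$. By (\ref{der}) this costs $O(M\eps^{L+1/4})$ in all. It creates nonnegative masses at points $\lambda+h>\nu$, and the mass at each $\lambda\in Z$ is altered by at most $2\eps^{L-3/4}$. By (P3) that mass was at least $\eps^{L-1}/(CM)$, so it stays positive. We have thus obtained a positive measure on $[\nu,\infty)$ with error $O(\eps^LM^{-4p\alpha})$.
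\end{proof}

For example, the distance has order $c^{-3}(\log c)^{-8}$ for $2$ degrees of freedom, $c^{-3}(\log c)^{-10}$ for $5/2$, and $c^{-9}(\log c)^{-16}$ for $4$. It is smaller than every power of $1/c$ for $3,\ 10/3,\ 7/2,\ 18/5,\dots$ degrees of freedom.

\section{Lemmas for the proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}

\begin{lem}\label{lem:cont}
For every probability measure $\rho$ on $(0,\infty)$, the integral $\int k_\lambda(u)\,d\rho(\lambda)$ defines a holomorphic function on the Riemann surface of the logarithm. Moreover, for $d=1$ and fixed $x>1$,
\[
\frac i{2\pi}\int_0^\infty e^{-xv}\bigl[k_\lambda(ve^{3i\pi/2})-k_\lambda(ve^{i\pi/2})\bigr]dv=e^{2\pi i\lambda}f_\lambda(x),
\]
and the integral of the modulus of the integrand is bounded in $\lambda>0$.
\end{lem}

\begin{proof}
We continue $\Gamma(\lambda)k_\lambda(u)=\int_0^\infty e^{-\tau-u^2/(4\tau)}\tau^{\lambda-1}d\tau$ by deforming the path. It follows the ray $\arg\tau=2\arg u$ from $0$ to the unit circle, then the circle back to $\arg\tau=0$, then $[1,\infty)$. This gives
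\[
|k_\lambda(u)|\le\frac e{\Gamma(\lambda+1)}+\frac{2|\arg u|\,e^{1+|u|^2/4}}{\Gamma(\lambda)}+1 .
\]
The bound is uniform in $\lambda$, locally uniformly in $u$, which proves the first assertion.

By \cite[\S10.27]{DLMF}, $k_\lambda(ue^{i\pi/2})-k_\lambda(ue^{-i\pi/2})=-2\pi i(u/2)^\lambda J_\lambda(u)/\Gamma(\lambda)$. This is $u^{2\lambda}$ times an even entire function, so its value at $ve^{i\pi}$ is $e^{2\pi i\lambda}$ times its value at $v$. Termwise integration of the series of $J_\lambda$ gives $\int_0^\infty e^{-xv}(v/2)^\lambda J_\lambda(v)\,dv=\Gamma(\lambda)f_\lambda(x)$. Finally, $|J_\lambda(v)|\le(v/2)^\lambda/\Gamma(\lambda+1)$ bounds the integral of the modulus by $2\pi A_\lambda x^{-2\lambda-1}$.
\end{proof}

From now on $\nu>\frac12$ and $\eps=c^{1-2\nu}$. Let $(T_c)$ be the subordinator with $T_1$ distributed as $1/G_\nu$, and put $\tau_c=c^2/T_c$. As in \cite[Lemma 1]{BV},
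\[
F_c=\E\,g_{\tau_c}.
\]
Small values of $\tau_c$ are handled by Lemma \ref{lem:exp}, and large values by Lemmas \ref{lem:bump} and \ref{lem:outer}.

The series for $K_\nu$ \cite[\S\S10.27, 10.31]{DLMF} give
\[
\ell(z):=\E e^{-zT_1}=k_\nu(2\sqrt z)=P(z)+\gamma\,\zeta(z)Q(z),
\]
with $P$ and $Q$ entire, real on the real axis, and equal to $1$ at $0$. Here $\zeta$, $\gamma$ and an operator $\mathcal D$ are defined by
\[
\begin{array}{llll}
\zeta(z)=z^\nu,&\gamma=\Gamma(-\nu)/\Gamma(\nu),&\mathcal D=\mbox{identity}&\mbox{if }\nu\notin\mathbb N,\\[2pt]
\zeta(z)=z^\nu\log z,&\gamma=(-1)^{\nu+1}/(\nu!\,\Gamma(\nu)),&\mathcal D=\partial/\partial\beta&\mbox{if }\nu\in\mathbb N.
\end{array}
\]

\begin{lem}\label{lem:exp}
There are $\kappa>0$ and real numbers $\phi_{jm}=\phi_{jm}(c)$ satisfying, for fixed $j$ and $m$,
\[
\phi_{j0}\sim(\gamma\eps)^j/j!,\qquad\phi_{jm}=O(\eps^jc^{-m/2}),
\]
with the following property. For every $K$ and every sufficiently large fixed $n$, the density of $\tau_c$ differs from
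\[
P_c(\tau)=\sum_{j=1}^n\sum_{m=0}^n\phi_{jm}\,\mathcal D^j\Bigl[\frac{\tau^{\beta-1}}{\Gamma(-\beta)}\Bigr]_{\beta=j\nu+m}
\]
by $O(c^{-K})$ in $L^1(0,c^\kappa)$.
\end{lem}

\begin{proof}
The Laplace transform of $1/\tau_c$ is $\Phi(z)=\ell(z/c^2)^c$. Since $K_\nu$ has no zeros in the right half-plane \cite[\S10.42]{DLMF}, $\Phi$ is holomorphic for $|\arg z|<\pi$. It tends to $1$ at $0$, and it decays faster than every power in $|\arg z|\le3\pi/4$. So $1/\tau_c$ has the density
\[
v\mapsto\frac1{2\pi i}\int_{\mathcal C}e^{vz}\Phi(z)\,dz,
\]
where $\mathcal C$ consists of the two rays $\arg z=\pm3\pi/4$, oriented upwards. As $\nu>\frac12$, we have $|\ell(z)|\le e^{C|z|^{1/2}}$ on $\mathcal C$. The same bound follows for $\Phi$, uniformly in $c$.

Put $a=c^{-1/2}z$ and $b=\eps\zeta(z)$. Then $\ell(z/c^2)=1+U_c(a,b)/c$, where
\[
U_c(a,b)=c\bigl(P(c^{-3/2}a)-1\bigr)+\gamma Q(c^{-3/2}a)\bigl(b-2c^{1-3\nu/2}(\log c)\,a^\nu\bigr)
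\]
and the term containing $a^\nu$ is present only for $\nu\in\mathbb N$. As functions of two independent variables, the $U_c$ are holomorphic and uniformly bounded on the unit bidisc. The same holds, for large $c$, for
\[
(1+U_c/c)^c=\sum_{j,m\ge0}h_{jm}b^ja^m .
\]
Hence $|h_{jm}|\le C$. Setting $a=0$ gives $h_{j0}\to\gamma^j/j!$. We put $\phi_{jm}=h_{jm}\eps^jc^{-m/2}$, and let $\Phi_n(z)$ be the part of the series with $j,m\le n$.

Choose $\kappa$ so small that $|a|,|b|\le c^{-\kappa}\min(1,|z|^{1/2})$ for $z\in\mathcal C$ with $|z|\le c^{4\kappa}$. For such $z$ we have $|\Phi-\Phi_n|\le Cc^{-\kappa n}\min(1,|z|^{1/2})$. On the rest of $\mathcal C$ we have $|\Phi-\Phi_n|\le Ce^{C|z|^{1/2}}$ and $c^{-\kappa}|z|\ge c^\kappa|z|^{1/2}$. Consequently
\[
\int_{c^{-\kappa}}^\infty\Bigl|\int_{\mathcal C}e^{vz}(\Phi-\Phi_n)\,dz\Bigr|dv\le\sqrt2\int_{\mathcal C}|\Phi-\Phi_n|\,e^{-c^{-\kappa}|z|/\sqrt2}\,\frac{|dz|}{|z|}=O(c^{-\kappa n}\log c).
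\]
It remains to apply to $\Phi_n$ Hankel's formula $\frac1{2\pi i}\int_{\mathcal C}e^{vz}z^\beta dz=v^{-\beta-1}/\Gamma(-\beta)$ and its derivatives in $\beta$, and to substitute $\tau=1/v$. The terms with $j=0$ give zero.
\end{proof}

The next lemma uses moment matching, a standard device for approximating mixtures \cite{GV}. Its hypothesis says that $1/V$ is nearly Gaussian and more dispersed than a Gamma variable of scale $1$ at the same location.

\begin{lem}\label{lem:bump}
Let $n$ be odd and $0<a_0<1$. There are $\delta,C>0$ with the following property. Let $V>0$ be a random variable, $0<\sigma\le\delta$ and $0<v\le(1-a_0^2)\sigma^2$. Suppose that the moments of order at most $n+1$ of $\xi=(V/v-1)/\sigma$ are within $\delta$ of those of a standard normal variable $\mathcal N$. Then
\[
\|\E g_{1/V}-f_\rho\|\le C\sigma^{n+1}
\]
for a probability measure $\rho$ on $[1/(2v),\infty)$ which depends continuously on $v$, $\sigma$ and these moments.
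\end{lem}

\begin{proof}
Let $x_0,\dots,x_n$ be the Gauss quadrature nodes for the law of $\mathcal N$, and $\omega$ the vector of their positive weights. Put
\[
a=\sqrt{1-v/\sigma^2}\in[a_0,1],\qquad\lambda_i=\frac1{v(1+\sigma ax_i)},\qquad \xi_i=\frac1\sigma\Bigl(\frac1{vG_{\lambda_i}}-1\Bigr).
\]
Then
\[
\xi_i=ax_i+\sqrt{1-a^2}\,(1+\sigma ax_i)^{3/2}\sqrt{\lambda_i}\,(\lambda_i/G_{\lambda_i}-1).
\]
Each moment of $\sqrt\lambda(\lambda/G_\lambda-1)$ tends to that of $\mathcal N$ as $\lambda\to\infty$. So, as $\delta\to0$, the matrix $(\E\xi_i^l)_{0\le l,i\le n}$ is uniformly close to the matrix $\mathcal M(a)$ with entries $\E(ax_i+\sqrt{1-a^2}\,\mathcal N)^l$.

Row $l$ of $\mathcal M(a)$ is a polynomial in $x_i$ of degree $l$ with leading coefficient $a^l$. Hence $\mathcal M(a)^{-1}$ is bounded for $a\in[a_0,1]$. Also $\mathcal M(a)\omega=(\E\mathcal N^l)_l$, by exactness of the quadrature. For small $\delta$, the system
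\[
\sum_i\omega_i'\,\E\xi_i^l=\E\xi^l,\qquad0\le l\le n,
\]
therefore has a unique solution, which is close to $\omega$ and thus positive. Let $\rho$ have mass $\omega_i'$ at $\lambda_i$.

The $L^1$-valued function $y\mapsto g_{1/(vy)}$ is smooth on $(0,\infty)$ and has norm $1$. By scaling, the norms of its derivatives do not depend on $v$. So it differs from its Taylor polynomial of degree $n$ at $1$ by at most $C|y-1|^{n+1}$, for all $y>0$. Insert $y=1+\sigma\xi$ and $y=1+\sigma\xi_i$, and take expectations. The polynomial parts of $\E g_{1/V}$ and $f_\rho$ agree, and the remainders are $O(\sigma^{n+1})$.
\end{proof}

\begin{lem}\label{lem:outer}
Fix $0<\eta\le(2\nu-1)/4$ and an integer $N\ge1$. Put $R=c^\eta$ and $\psi(\tau)=\Prob(G_N\le\tau/R)$. There is a positive measure $\rho_\infty$ on $[R^{1/2}/2,\infty)$, of mass at most $1$, such that
\[
\E[\psi(\tau_c)g_{\tau_c}]=f_{\rho_\infty}+O(R^{-N/2}).
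\]
\end{lem}

\begin{proof}
The law of $T_1$ is a generalized Gamma convolution with left extremity $0$ \cite[Chapter VI]{steutel}. So $(T_c)$ has no drift, and its L\'evy density has the form $\int y^{-1}e^{-t/y}\,\Pi(dy)$. In other words $T_c=\sum Y_iE_i$, where the $Y_i$ form a Poisson process of intensity $c\Pi$ and the $E_i$ are independent standard exponential variables. We have $\int\min(1,y)\,d\Pi<\infty$. For $0<\beta<\nu$, the finiteness of $\E T_1^\beta$ gives $\int_1^\infty y^\beta d\Pi<\infty$ \cite[Theorem 25.3]{sato}.

\emph{The small jumps.} Let $H=c^{1/4}$ and $m_l=l!\int_{y\le H}y^l\,d\Pi$. The sum $S$ of the terms with $Y_i\le H$ has cumulants $cm_l$. We claim that
\begin{equation}\label{ratio}
\lim_{c\to\infty}m_1^3/m_2<1 .
\end{equation}
For $\nu>2$ the limit is $(\E T_1)^3/\mathrm{Var}\,T_1=(\nu-2)/(\nu-1)$. For $\nu\le2$ we have $m_2\to\infty$. H\"older's inequality gives, for each fixed $H_0$,
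\[
m_1\le\int_{y\le H_0}y\,d\Pi+m_2^{1/3}\Bigl(\int_{y>H_0}\sqrt y\,d\Pi\Bigr)^{2/3},
\]
and the last integral tends to $0$ as $H_0\to\infty$. So the limit is $0$.

\emph{The large jumps.} Put $s=R^{1/8}$. For $Y_i>H$ write $E_i=B_iG_s^{(i)}$ with independent factors, $B_i$ having the Beta$(1,s-1)$ law. With $y_i=sY_iB_i$,
\[
T_c=S+\sum_iy_iG_s^{(i)}/s .
\]
Let $\Sigma$ be the sum of those $\sqrt{y_i}$ which do not exceed $cR^{-1/4}$. Since $\E\sqrt{sB_i}\le1$,
\[
\E\Sigma\le c\int_{y>H}\sqrt y\,d\Pi\le CcH^{-(2\nu-1)/4}\le CcR^{-1/4}.
\]
The exponential formula for Poisson processes and the bound $e^x-1\le2x$ on $[0,1]$ give $\E\exp(R^{1/4}\Sigma/c)\le C$. Therefore $\Prob(\Sigma>c/s)\le Ce^{-s}$, and we may discard this event.

\emph{Conditioning.} Given the $y_i$, the cumulants of $T_c$ are
\[
\kappa_l=cm_l+(l-1)!\,s^{1-l}\sum y_i^l .
\]
For $l\ge3$ we have $\kappa_l\le l!\,\kappa_2\max(H,\max_iy_i/s)^{l-2}$. Moreover $H\le Cc^{-1/4}\sqrt{\kappa_2}$ and $y_i/s\le\sqrt{\kappa_2/s}$. Put
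\[
V=1/\tau_c,\qquad v=\kappa_1/c^2,\qquad\sigma=\sqrt{\kappa_2}/\kappa_1,\qquad\xi=(V/v-1)/\sigma .
\]
It follows that each conditional moment of $\xi$ tends to that of $\mathcal N$, uniformly in $(y_i)$. Also
\[
\sigma^2\le\frac{m_2}{cm_1^2}+\frac1s\le Cc^{-3/4}+\frac1s,
\]
so $\sigma$ is bounded by a negative power of $c$. By Markov's inequality, the event $|V/v-1|>\frac12$ has conditional probability smaller than every power of $1/c$, and we discard it too.

If $v>R^{-1/2}$, then $\tau_c\le2R^{1/2}$ and $\psi(\tau_c)\le(2R^{-1/2})^N$. This case belongs to the error term.

If $v\le R^{-1/2}$, then every $\sqrt{y_i}$ is counted in $\Sigma$. By H\"older's inequality,
\[
\Bigl(\sum y_i\Bigr)^3\le\Sigma^2\sum y_i^2\le c^2\kappa_2/s .
\]
Since $(cm_1)^3\le(m_1^3/m_2)\,c^2\kappa_2$, we get from (\ref{ratio})
\[
\frac v{\sigma^2}=\frac{\kappa_1^3}{c^2\kappa_2}\le\bigl((m_1^3/m_2)^{1/3}+s^{-1/3}\bigr)^3\le1-a_0^2
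\]
for a fixed $a_0>0$. Now weight the conditional law of $V$ by $\psi(1/V)\mathbf 1_{\{|V/v-1|\le1/2\}}$ and normalize. We have $0\le\tau\psi'(\tau)\le N\psi(\tau)$, so $\psi(1/V)/\psi(1/v)=1+O(\sigma|\xi|)$ on this set. Hence the moments of $\xi$ under the new law still converge uniformly to those of $\mathcal N$. Apply Lemma \ref{lem:bump} to the new law, with $n$ so large that $\sigma^{n+1}=O(R^{-N/2})$. Multiplying the resulting measure by the normalizing constant, and averaging over $(y_i)$, gives $\rho_\infty$.
\end{proof}

\begin{lem}\label{lem:dec}
In cases (i) and (ii) of Theorem \ref{thm3} there is a decomposition (\ref{dec}) satisfying (P1)--(P4). In case (iii), for every $K$ there are positive measures $\rho=\rho_c$ on $[\nu,\infty)$ with $F_c=f_\rho+O(c^{-K})$.
\end{lem}

\begin{proof}
In cases (i) and (ii) take $K=(L+1)(2\nu-1)$. Fix $n$ as in Lemma \ref{lem:exp}, with $n\ge L$, or $n\ge q$ in case (iii). Put
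\[
a_k(\beta)=\frac{\Gamma(\beta+k)}{\Gamma(-\beta)\,k!}.
\]
There is $C_0$ such that $a_k$ and its first $n$ derivatives are $O((k+1)^{C_0})$ at the points $j\nu+m$ with $1\le j\le n$ and $0\le m\le n$. Choose $\eta\le\min(\kappa/2,(2\nu-1)/4)$ so small that $R=c^\eta$ satisfies
\begin{equation}\label{small}
R^{10(C_0+1)}\le\min(c^{1/4},\eps^{-1/2}).
\end{equation}
Then choose $N\ge2K/\eta$. Lemma \ref{lem:outer} provides $\rho_\infty$ as in (P1).

Let $w_k$ be the probability that a binomial variable $X$ with parameters $k$ and $1/R$ is less than $N$. These numbers satisfy the inequalities in (P3). Markov's inequality for $2^{-X}$ gives $w_k\le2^N(1-\frac1{2R})^k$. By Poisson thinning,
\[
1-\psi(\tau)=e^{-\tau}\sum_{k\ge0}w_k\frac{\tau^k}{k!}\le2^Ne^{-\tau/(2R)}.
\]
So in $\E[(1-\psi(\tau_c))g_{\tau_c}]$ we may replace the density of $\tau_c$ by $P_c$ on all of $(0,\infty)$, at a cost $O(c^{-K})$. Integrating term by term with (\ref{sub}), we obtain
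\begin{equation}\label{raw}
F_c=f_{\rho_\infty}+\sum_{j=1}^n\sum_{m=0}^n\sum_{k\ge0}\phi_{jm}w_k\,\mathcal D^j\bigl[a_k(\beta)f_{\beta+k}\bigr]_{\beta=j\nu+m}+O(c^{-K}).
\end{equation}
Any collection of terms with $k\ge R^2/3$ is smaller than every power of $1/c$, and will be dropped when convenient.

\emph{Non-integer $\nu$.} The terms with $j\nu\in\mathbb N$ vanish. For any other $j$, collect the terms with a given value of $m+k$ and call this value $k$. The resulting coefficient of $f_{j\nu+k}$ is
\[
b_{jk}=\phi_{j0}w_ka_k(j\nu)+O\bigl(\eps^jc^{-1/2}(k+1)^{C_0}w_k\bigr).
\]
For non-integer $x>0$ the sign of $\Gamma(-x)$ is $(-1)^{\lceil x\rceil}$. So the sign of $\gamma^j/\Gamma(-j\nu)$ is $(-1)^{j\lceil\nu\rceil-\lceil j\nu\rceil}=(-1)^{\lfloor j\theta\rfloor}$. In view of (\ref{small}),
\begin{equation}\label{sign}
(-1)^{\lfloor j\theta\rfloor}\,b_{jk}\asymp\eps^j(k+1)^{j\nu-1}w_k,\qquad0\le k\le R^2 .
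\end{equation}

In case (ii) we have $(L-1)\theta<1<L\theta<2$. Thus $\nu,2\nu,\dots,L\nu$ are non-integers and are distinct modulo $1$. By (\ref{sign}), $b_{jk}>0$ for $j<L$ and $b_{Lk}<0$. The terms with $j>L$ add up to $O(\eps^{L+1}R^{2C_0+2})=O(\eps^{L+1/2})$. We take $\lambda_{jk}=j\nu+k$, $\alpha_k=L\nu+k$, $e_k=b_{Lk}$ and $B=C_0$.

In case (iii), $b_{jk}>0$ for $j<q$, and the terms with $q\mid j$ vanish. Any other $j$ is congruent modulo $q$ to some $j'$ with $1\le j'<q<j$. Then $j\nu+k=j'\nu+k'$, where $k'-k$ is a bounded positive integer. For $k'\le R^2$ we have $|b_{jk}|\le C\eps R^{2C_0+2}\,b_{j'k'}=o(b_{j'k'})$. So all the total coefficients are positive, as required.

\emph{Integer $\nu$.} At an integer $\beta\ge1$, the function $1/\Gamma(-\beta)$ has a simple zero with derivative $(-1)^{\beta+1}\beta!$. Hence the terms of (\ref{raw}) with index $j$ involve only derivatives of $f$ of order less than $j$, taken at integers $\ge j\nu$. Let $d_{ik}$ be the total coefficient of $f^{(i)}_{\nu+k}$. Then
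\[
d_{ik}=0\quad(k<i\nu),\qquad|d_{ik}|\le C\eps^{i+1}(k+1)^{C_0}w_k .
\]
By (\ref{small}), the term $j=1$, $m=0$ dominates $d_{0k}$ uniformly for $k\le R^2$. Only the term $j=2$, $m=k=0$ of (\ref{raw}) contributes to $d_{1\nu}$. Thus
\[
d_{0k}\sim\eps\,\frac{\Gamma(\nu+k)}{\Gamma(\nu)\,k!}\,w_k,\qquad d_{1\nu}=2\phi_{20}\,a_0'(2\nu),\qquad|d_{1\nu}|\asymp\eps^2 .
\]
Put
\[
b_{1k}=d_{0k},\qquad\lambda_{1k}=\nu+k+\frac{d_{1k}}{d_{0k}},\qquad\tilde e_k=d_{2k}-\frac{d_{1k}^2}{2d_{0k}} .
\]
The shift $d_{1k}/d_{0k}$ is $O(\eps(k+1)^{C_0})=O(\eps^{1/2})$, and it vanishes for $k=0$. Taylor's formula and (\ref{der}) give
\[
\sum_id_{ik}f^{(i)}_{\nu+k}=b_{1k}f_{\lambda_{1k}}+\tilde e_kf''_{\lambda_{1k}}+O\bigl(\eps^4(k+1)^{3C_0}\bigr).
\]
By (\ref{small}) these errors add up to $O(\eps^{7/2})$. We have $\tilde e_k=0$ for $k<\nu$, and $-\tilde e_\nu\asymp\eps^3$ because $d_{2\nu}=0$. We take $\alpha_k=\lambda_{1,k+\nu}$, $e_k=\tilde e_{k+\nu}$ and $B=2C_0$.
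\end{proof}

\begin{lem}\label{lem:bla}
Assume (P2), and let $Z$ and $W$ be given by (\ref{W}) with $M\asymp\log c$.
\begin{enumerate}
\item[(a)] $W^{(r)}(\alpha_0)\asymp M^{-4p\alpha}$, and for $k\ge1$ with $\alpha_k\le M$,
\[
0\le W^{(r)}(\alpha_k)\le CM^{-4p\alpha-2}e^{-k}.
\]
\item[(b)] If $\alpha_k\le M$, there are real numbers $u_\lambda,v_\lambda$ of modulus at most $e^{CM}$ such that
\[
\Bigl\|f^{(r)}_{\alpha_k}-\sum_{\lambda\in Z}(u_\lambda f_\lambda+v_\lambda f'_\lambda)\Bigr\|\le C(k+1)^{1+d/2}\,W^{(r)}(\alpha_k).
\]
Here $C$ does not depend on $k$, $M$ or $c$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $x=\alpha_k$. If $r=2$, then $x\in Z$, and $W''(x)$ is the product defining $W(x)$ with its vanishing factor replaced by $1/(2x^2)$.

(a) Let $k=0$. The boundedly many factors with $\lambda<2x$ and $\lambda\ne x$ are $\asymp1$ by (P2). Each factor with $\lambda\ge2x$ equals $\exp(-4x/\lambda+O(\lambda^{-2}))$. Since $\sum_Z1/\lambda=p\log M+O(1)$ and $x=\alpha+O(\eps^{1/2})$, the first claim follows.

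Let $k\ge1$, so that $x\ge\alpha+\frac12$. Each factor is at most $\exp(-4\min(x/\lambda,\lambda/x))$. For $x\le M$ we have
\[
\sum_{\lambda\in Z,\ \lambda>x}\frac1\lambda\ge p\log\frac Mx-C,\qquad\sum_{\lambda\in Z,\ \lambda<x}\frac\lambda x\ge\frac x2-C .
\]
Using $x/\lambda\ge(\alpha+\frac12)/\lambda$ for the factors with $\lambda>x$, we get $W^{(r)}(x)\le C(x/M)^{4p\alpha+2p}e^{-2x}$. This gives the second claim.

(b) For real $t$ put
\[
U(t)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{-ity}\,dy}{W(iy)(y^2+x^2)} .
\]
As $x\ge1$, we have $|U|\le\frac12$. Write $1/W(iy)=e^{i\vartheta(y)}$ with $\vartheta(y)=4\sum_Z\arctan(y/\lambda)$. Then
\[
|\vartheta'(y)-\vartheta'(0)|=\sum_Z\frac{4y^2}{\lambda(\lambda^2+y^2)}\le2|y|\sum_Z\lambda^{-2}\le C|y| .
\]
So $e^{i\vartheta(y)-i\vartheta'(0)y}/(y^2+x^2)$ and its derivative are bounded in $L^2(\mathbb R)$. By Plancherel's theorem, $(1+|t-\vartheta'(0)|)U(t)$ is bounded in $L^2(\mathbb R)$. Hence $\int|U|\le C$, and (\ref{polar}) gives $\|e^{-dt/2}U(t)\|\le C$.

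For $t\ge0$, close the contour in the right half-plane. This shows that $e^{-dt/2}U(t)$ is the sum of the residues there of
\[
\frac{f_z}{A_zW(z)(z^2-x^2)} .
\]
The pole at $x$ has order $r+1$, and the coefficient of $f_x^{(r)}$ in its residue is $1/(2xA_xW^{(r)}(x))$. All other terms are real multiples of $f_\lambda$ or $f'_\lambda$ with $\lambda\in Z$. Multiplying by $2xA_xW^{(r)}(x)$ gives the stated inequality.

To bound the coefficients, apply Cauchy's formula on circles of a fixed small radius about the points of $Z$. On such a circle $1/|A_z(z^2-x^2)|\le C$. For each $j$, the $l$-th smallest of the distances $|\lambda_{ji}-z|$, $k_0\le i\le M$, is at least $l/C$ by (P2), while $|\lambda_{ji}+z|\le CM$. Stirling's formula now gives $1/|W(z)|\le e^{CM}$.
\end{proof}

\section{Conclusion}

Apart from trivial cases, the mixture representations found by Berg and Vignat are the only exact ones, both for sums of Student t-vectors and for the Student t-process. As an approximation at large times, with $\nu>\frac12$, Cufaro Petroni's conjecture is accurate to all orders precisely when the number of degrees of freedom is $2n-2/q$ with integers $n$ and $q\ge2$. The odd degrees of freedom are the case $q=2$ of this family. For all other $\nu>\frac12$, Theorem \ref{thm3} gives the smallest possible error up to a constant factor. We have not determined the exact order of the error within the exceptional family.

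\end{document}
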